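# A smoothing inexact Newton method with a cube-root iteration bound for monotone variational inequalities with convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often the constraints of a monotone variational inequality must be linearized to solve it to accuracy $\varepsilon$. For a solvable problem with $m$ convex quadratic constraints and a Slater point, we give a smoothing inexact Newton-type method that needs $O(m^{1/3}\log(1/\varepsilon))$ iterations when its initial multipliers and slacks are large enough. The corresponding interior-point bound for affine mappings is $O(m^{1/2}\log(1/\varepsilon))$. Each iteration approximately solves one linearly constrained subproblem, whose cost is not included in the count. For an affine mapping, an iteration requires two matrix factorizations and a complementarity problem in only $m$ variables. The method extends to nonquadratic constraints whose Hessians have bounded relative variation. We also prove that the quadratic-constraint bound is optimal up to a constant factor for deterministic methods in a linearization oracle model, when the dimension is large and $\exp(-m^{2/3})\le\varepsilon\le 1/m$.

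**Keywords:** variational inequalities; nonlinear constraints; smoothing Newton method; iteration complexity; lower bound

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $g:\mathbb R^n\to\mathbb R^m$ have concave components. The variational inequality (VI) asks for a point $x^*\in\Omega$ with

$$
(x-x^*)^\top F(x^*)\ge0\quad\forall x\in\Omega,\qquad \Omega:=\{x\mid g(x)\ge0\}. \tag{1}
$$

This model contains convex programs and many equilibrium problems [2]. With a slack vector $z$, its KKT system is

$$
F(x)-\nabla g(x)^\top\lambda=0,\qquad g(x)=z,\qquad \lambda\ge0,\quad z\ge0,\quad \lambda^\top z=0. \tag{2}
$$

Smoothing methods replace the complementarity conditions by equations $\varphi(\nu,\lambda_i,z_i)=0$. For the smoothed Fischer-Burmeister function $\varphi(\nu,a,b)=a+b-\sqrt{a^2+b^2+\nu^2}$ and $\nu>0$,

$$
\varphi(\nu,a,b)=0\iff a>0,\quad b>0,\quad ab=\nu^2/2. \tag{3}
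$$

Rui and Xu [3] gave an inexact Newton method for linear constraints. Ge, Ni and Zhang [1] treated nonlinear constraints and proved local quadratic convergence under regularity assumptions. Their iteration counts hardly changed with the problem size, but they gave no global bound on this count. Their passage from linear to nonlinear constraints raises a basic question: *how many linearly constrained problems does one nonlinearly constrained problem cost?*

For affine $F$ and quadratic $g$, interior-point methods need $O(\sqrt m\log(1/\varepsilon))$ linearizations [4]. For linear programs, $m$ can be replaced by the rank, up to logarithms [5], but this does not improve a bound in terms of $m$ alone.

The exponent $1/3$ is known for maximum flow, $\ell_\infty$ regression and grouped least squares [6–9]. The closest result is that of Manoj and Patel [9], who minimize the largest of $m$ least-squares losses with $\widetilde O(m^{1/3}\varepsilon^{-2/3})$ linear solves. All these bounds are polynomial in $1/\varepsilon$. High-accuracy bounds with exponent below $1/3$ are known for $\ell_p$ regression with fixed finite $p$ [10], but they deteriorate as $p\to\infty$. For first-order VI methods based on linearized constraints, see [11]. To our knowledge, no dimension-independent bound that is logarithmic in $1/\varepsilon$ and has an exponent of $m$ below $1/2$ was known, even for convex quadratically constrained programs.

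We prove two results.

* For quadratic $g$ and any continuous monotone $F$, $O(m^{1/3}\log(1/\varepsilon))$ linearly constrained subproblems suffice. We assume solvability, Slater's condition and large enough initial multipliers and slacks. The same linear rate holds from every positive initial level, after a delay. If each Hessian $\nabla^2g_i$ varies by a factor of at most $\chi$, then $m^{1/3}$ is replaced by $(\chi m)^{1/3}+\chi^{1/2}m^{1/4}$ (Theorem 3.1).
* In the oracle model of Section 4 and in large dimension, every deterministic method needs $\Omega(\min\{m,\,m^{1/3}\log(1/\varepsilon)\})$ linearizations. This holds even for the projection of a point onto a set defined by $m$ convex quadratic constraints (Theorem 4.1).

We count linearizations, not all linear systems. For affine $F$, one of our iterations does the same kind of $n$-dimensional linear algebra as an interior-point iteration, and in addition solves a problem in $m$ variables. The saving is therefore relevant when $n$ is large compared with $m$. We claim no improvement for linear programming.

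The method builds on Nesterov's estimate sequences with linearized constraints [12]; see [13] for accelerated VI schemes. Its damping rule is inspired by Monteiro-Svaiter acceleration [14] and the momentum damping of [15]. Individual complementarity targets come from target following [16], and the large starting point from infeasible interior-point methods [17]. The new step is to use individual smoothing parameters to repair the slack lost in an accelerated step. The lower bound uses a resisting oracle [18] and, as in [19], distributes a chain among many functions. In addition, we cancel one link of the chain in each Newton matrix chosen by the method.

We write $\|\cdot\|$ for the Euclidean norm, $\|p\|_B^2=p^\top Bp$, and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise.

Section 2 states the assumptions and describes the subproblem. Section 3 presents and analyzes the algorithm. Section 4 proves optimality, Section 5 gives two applications, and Section 6 concludes.

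## 2 Preliminaries

**Definition 2.1** The mapping $F$ is monotone with modulus $\alpha\ge0$ if
$$(u-v)^\top(F(u)-F(v))\ge\alpha\|u-v\|^2\qquad\forall u,v\in\mathbb R^n.$$
It is strongly monotone if $\alpha>0$.

**Assumption 2.1**

1. $F$ is continuous and monotone with modulus $\alpha\ge0$, and (1) has a solution $x^*$.
2. There is a point $\bar x$ with $g(\bar x)>0$.
3. Each $g_i$ is twice continuously differentiable. There are known symmetric matrices $Q_i\succeq0$ and a known $\chi\ge1$ such that $Q_i\preceq-\nabla^2g_i(x)\preceq\chi Q_i$ for all $x$.

Neither $\alpha$ nor $\bar x$ needs to be known. Condition 3 holds with $\chi=1$ for all concave quadratic functions, including affine ones. It also holds for $g_i(x)=a_i^\top x-f_i(A_ix)$ with $I\preceq\nabla^2f_i\preceq\chi I$, whatever the conditioning of $A_i$.

The point $x^*$ minimizes $F(x^*)^\top x$ over $\Omega$. By Slater's condition, it has a multiplier $\lambda^*$ satisfying (2). We fix such a pair. Put

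$$
Q(w):=\sum_{i=1}^mw_iQ_i,\qquad q_i(p):=\tfrac12p^\top Q_ip,\qquad g_y(u):=g(y)+\nabla g(y)(u-y).
$$

Taylor's formula gives

$$
g_y(u)-\chi q(u-y)\le g(u)\le g_y(u)-q(u-y). \tag{4}
$$

The next lemma describes the subproblem. By (3), it is the smoothed KKT system of a linearly constrained VI, with smoothing parameter $\sqrt{2\omega_i}$ for constraint $i$.

**Lemma 2.1** *Let Assumption 2.1 hold. Let $B\succ0$ be symmetric, $\tau\in(0,1)$, $v,y\in\mathbb R^n$ and $\omega\in\mathbb R^m$ with $\omega>0$. Put $J=\nabla g(y)$.*

*(i) The system*
$$
(1-\tau)B(\hat x-v)+\tau\bigl(F(\hat x)-J^\top\hat\lambda\bigr)=0,\qquad
\hat z=g_y(\hat x)>0,\qquad \hat\lambda_i\hat z_i=\omega_i\quad(1\le i\le m) \tag{5}
$$
*has a unique solution.*

*(ii) If $F(x)=Mx+c$, then $m+1$ solves with the single matrix $K=(1-\tau)B+\tau M$ reduce (5) to a weighted monotone linear complementarity problem in $m$ variables.*

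*Proof* Since $g_y(\bar x)\ge g(\bar x)>0$, the function $-\tau\sum_i\omega_i\ln(g_y(u))_i$, extended by $+\infty$, is closed, proper and convex. Add to its subdifferential the continuous, everywhere defined, strongly monotone mapping $(1-\tau)B(u-v)+\tau F(u)$. The sum is maximal monotone [20] and strongly monotone, so it has exactly one zero. This proves (i).

In (ii), $K$ and $K^{-1}$ have positive definite symmetric parts. The first equation of (5) gives $\hat x=v-\tau K^{-1}(F(v)-J^\top\hat\lambda)$. Hence
$$
\hat z=g_y(v)-\tau JK^{-1}F(v)+\tau JK^{-1}J^\top\hat\lambda ,
$$
and the $m\times m$ matrix $\tau JK^{-1}J^\top$ is monotone. ∎

## 3 The inexact algorithm and its convergence

Define

$$
\bar\tau:=\frac1{\max\{12(\chi m)^{1/3},\ 41\chi^{1/2}m^{1/4}\}}. \tag{6}
$$

Thus $\bar\tau\le1/41$. For quadratic constraints, $1/\bar\tau\le41m^{1/3}$.

**Algorithm 3.1** (Accelerated smoothing inexact Newton method)

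**Step 0.** Choose $x^0\in\mathbb R^n$ and $\ell,\zeta>0$. Choose a symmetric $E\succeq0$ with $E+Q(\ell\mathbf 1)\succ0$, for example $E=I$. Set
$$v^0=x^0,\quad\lambda^0=\ell\mathbf 1,\quad z^0=\zeta\mathbf 1,\quad\mu_0=\ell\zeta,\quad\theta_0=\rho_0=1,\quad k=0.$$
Throughout, $\mu_k:=\theta_k\mu_0$ and $B_k:=\theta_kE+Q(\lambda^k)$.

**Step 1.** Set $\tau_k=\bar\tau/\rho_k$, $y^k=(1-\tau_k)x^k+\tau_kv^k$, and
$$
d_i^k=\max\Bigl\{0,\ 1-\sqrt{\lambda_i^kz_i^k/\mu_k}\Bigr\},\qquad
\omega_i^k=\mu_k\bigl(1+d_i^k/\tau_k\bigr)^2 .
$$

**Step 2.** Find $\hat x^k$ and $\hat\lambda^k$ such that $\hat z^k:=g_{y^k}(\hat x^k)>0$ and
$$
\omega_i^k\le\hat\lambda_i^k\hat z_i^k\le2\omega_i^k\quad(1\le i\le m),\qquad
\|r^k\|_{B_k^{-1}}^2\le\tau_km\mu_k, \tag{7}
$$
where
$$r^k:=(1-\tau_k)B_k(\hat x^k-v^k)+\tau_k\bigl(F(\hat x^k)-\nabla g(y^k)^\top\hat\lambda^k\bigr).$$

**Step 3.** Let $D_k=\frac12\|\hat x^k-v^k\|_{B_k}^2$.

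* If $D_k\le35\rho_k\bar\tau m\mu_k$, set $\gamma_k=1$ and $\rho_{k+1}=1$ (a *full* step).
* Otherwise set $\gamma_k=35\rho_k\bar\tau m\mu_k/D_k$ and $\rho_{k+1}=2\rho_k$ (a *damped* step).

**Step 4.** With $t_k=\gamma_k\tau_k$, set
$$
\begin{aligned}
\theta_{k+1}&=(1-t_k)\theta_k,\\
x^{k+1}&=(1-t_k)x^k+t_k\hat x^k,\\
\lambda^{k+1}&=(1-t_k)\lambda^k+t_k\hat\lambda^k,\\
z^{k+1}&=(1-t_k)z^k+t_k\hat z^k-\chi\gamma_k\tau_k^2\,q(\hat x^k-v^k),\\
v^{k+1}&=v^k-t_kB_{k+1}^{-1}\bigl(F(\hat x^k)-\nabla g(y^k)^\top\hat\lambda^k+Q(\hat\lambda^k)(v^k-y^k)\bigr).
\end{aligned}
$$
Increase $k$ by one and return to Step 1.

**Remark 1** The exponent $1/3$ comes from the following balance. Smoothing costs about $\bar\tau m\mu_k$ per step in the estimate function defined below, while a full step gains about $D_k$. Steps with $D_k$ much larger than $\bar\tau m\mu_k$ therefore cannot be too frequent. In the other steps, curvature causes a total relative loss of slack of order $\chi\bar\tau^2D_k/\mu_k\lesssim\chi m\bar\tau^3$. The terms $d_i^k/\tau_k$ repair this loss at the next full step.

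In the proofs we drop the index $k$ and mark the next iterate by $+$. Put $\delta:=280\chi m\bar\tau^3$. Since $12^3>1680$ and $41^2>1680$, (6) gives

$$
6\delta\le1,\qquad 6\delta\le\bar\tau\sqrt m. \tag{8}
$$

**Lemma 3.1** *Under Assumption 2.1, Algorithm 3.1 is well defined. For every $k$, we have $\lambda^k>0$, $z^k>0$, $B_k\succ0$ and*
$$
\|d^k\|_1\le(3-2/\rho_k)\delta. \tag{9}
$$

*Proof* The assertions hold for $k=0$, where $d^0=0$. Suppose they hold at the current iterate. Step 2 can be carried out by Lemma 2.1. Clearly $\lambda^+>0$ and $B^+=(1-t)B+tQ(\hat\lambda)\succ0$.

Put $\tilde z=(1-t)z+t\hat z$ and write $z_i^+=(1-\eta_i)\tilde z_i$, where
$$\eta_i=\chi\gamma\tau^2q_i(\hat x-v)/\tilde z_i\ge0.$$
By (8) and (9), $d_i\le1/2$. Hence $\lambda_iz_i\ge\mu/4$ and $\tilde z_i\ge z_i/2\ge\mu/(8\lambda_i)$. Using $Q(\lambda)\preceq B$ and $\gamma D\le35\rho\bar\tau m\mu$, we obtain

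$$
\sum_i\eta_i\le\frac{8\chi\gamma\tau^2}{\mu}\sum_i\lambda_iq_i(\hat x-v)
\le\frac{8\chi\tau^2\gamma D}{\mu}\le\frac\delta\rho. \tag{10}
$$

In particular, $z^+>0$. The Cauchy-Schwarz inequality and (7) give
$$
\begin{aligned}
\sqrt{\lambda_i^+\tilde z_i}
&\ge(1-t)\sqrt{\lambda_iz_i}+t\sqrt{\omega_i}\\
&\ge\sqrt\mu\,\bigl((1-t)(1-d_i)+t+\gamma d_i\bigr)\\
&\ge\sqrt\mu\,\bigl(1-(1-\gamma)d_i\bigr).
\end{aligned}
$$
Since $\mu^+\le\mu$ and $\sqrt{1-\eta_i}\ge1-\eta_i$, it follows that $d_i^+\le(1-\gamma)d_i+\eta_i$.

After a full step, (10) yields $\|d^+\|_1\le\delta$, and $\rho^+=1$. After a damped step, it yields $\|d^+\|_1\le(3-1/\rho)\delta$, and $\rho^+=2\rho$. In both cases (9) is preserved. ∎

Define quadratic functions by $\psi_0(u)=\frac12\|u-x^0\|_{B_0}^2$ and $\psi_{k+1}=(1-t_k)\psi_k+t_kl_k$, where

$$
l_k(u):=(u-\hat x^k)^\top F(\hat x^k)-(\hat\lambda^k)^\top\bigl(g_{y^k}(u)-q(u-y^k)\bigr).
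$$

The Hessian of $\psi_k$ is $B_k$. If $v^k$ minimizes $\psi_k$, the last formula of Step 4 reads $v^{k+1}=v^k-B_{k+1}^{-1}\nabla\psi_{k+1}(v^k)$. By induction,

$$
\psi_k(u)=\psi_k^*+\tfrac12\|u-v^k\|_{B_k}^2,\qquad\psi_k^*:=\min\psi_k. \tag{11}
$$

We also put

$$
C(u):=\tfrac12\|u-x^0\|_{B_0}^2+(x^0-u)^\top F(x^0),\qquad
R:=C(x^*)+(\lambda^*)^\top\bigl(z^0-g(x^0)\bigr).
$$

**Lemma 3.2** *Under Assumption 2.1, the following hold for every $k$.*

*(i) $g(x^k)\ge z^k-\theta_k(z^0-g(x^0))$.*

*(ii) Let $u\in\Omega$, and let $e$ be a convex function with $e(x)\le(x-u)^\top F(x)$ for all $x$. Then $\psi_k^*+e(x^k)\le\theta_kC(u)$.*

*(iii) $\psi_k^*+\alpha\|x^k-x^*\|^2\le\theta_kR$.*

*Proof* Let $\tilde x=(1-\tau)x+\tau\hat x$. Then $\tilde x-y=\tau(\hat x-v)$. By (4) and $g_y(x)\ge g(x)$,
$$g(\tilde x)\ge(1-\tau)g(x)+\tau\hat z-\chi\tau^2q(\hat x-v).$$
Since $x^+=(1-\gamma)x+\gamma\tilde x$, concavity gives $g(x^+)-z^+\ge(1-t)(g(x)-z)$. This proves (i).

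For $u\in\Omega$, (4) gives $g_y(u)-q(u-y)\ge0$. Hence $l_k(u)+e(\hat x^k)\le0$. By convexity of $e$,
$$\psi_{k+1}(u)+e(x^{k+1})\le(1-t_k)\bigl(\psi_k(u)+e(x^k)\bigr).$$
As $\psi_0(u)+e(x^0)\le C(u)$, (ii) follows.

For (iii), apply (ii) with $u=x^*$ and $e(x)=(x-x^*)^\top F(x^*)+\alpha\|x-x^*\|^2$. It remains to note that, by (2), concavity and (i),
$$(x^k-x^*)^\top F(x^*)\ge(\lambda^*)^\top g(x^k)\ge-\theta_k(\lambda^*)^\top(z^0-g(x^0)).\qquad∎$$

**Lemma 3.3** *Under Assumption 2.1, let $\pi_k:=\psi_k^*/(\bar\tau m\mu_k)$. A damped step gives $\pi_{k+1}\ge\pi_k+28\rho_k$. A full step gives $\pi_{k+1}\ge\pi_k-7\rho_k$.*

*Proof* Drop the nonnegative term $\hat\lambda^\top q(u-y)$ from $l$ and expand (11) around $\hat x$. For every $u$,

$$
\begin{aligned}
(1-\tau)\psi(u)+\tau l(u)
&\ge(1-\tau)(\psi^*+D)-\tau\hat\lambda^\top\hat z+r^\top(u-\hat x)+\tfrac{1-\tau}2\|u-\hat x\|_B^2\\
&\ge(1-\tau)(\psi^*+D)-\tau\hat\lambda^\top\hat z-\|r\|_{B^{-1}}^2 .
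\end{aligned}\tag{12}
$$

By (7), (9) and (8),
$$
\hat\lambda^\top\hat z\le4\mu\Bigl(m+\frac{\|d\|^2}{\tau^2}\Bigr)
\le4m\mu+\frac{36\delta^2\mu}{\tau^2}\le(4+\rho^2)m\mu .
$$
Therefore
$$\tau\hat\lambda^\top\hat z+\|r\|_{B^{-1}}^2\le(5/\rho+\rho)\bar\tau m\mu\le6\rho\bar\tau m\mu .$$
Now $\psi^+=(1-\gamma)\psi+\gamma\bigl((1-\tau)\psi+\tau l\bigr)$, so (12) implies
$$\min\psi^+\ge(1-t)\psi^*+(1-\tau)\gamma D-6\rho\bar\tau m\mu .$$
Divide by $\bar\tau m\mu^+=(1-t)\bar\tau m\mu$ and recall that $t\le\tau\le1/41$. In a damped step,
$$\pi^+-\pi\ge\frac{(35(1-\tau)-6)\rho}{1-t}\ge28\rho .$$
In a full step, $\pi^+-\pi\ge-6\rho/(1-t)\ge-7\rho$. ∎

We can now prove the main result.

**Theorem 3.1** *Let Assumption 2.1 hold. For every choice in Step 0 and every $k\ge0$,*

$$
\theta_k\le\exp\Bigl(\frac{R}{14m\mu_0}-\frac{\bar\tau k}2\Bigr). \tag{13}
$$

*Moreover:*

1. $g(x^k)\ge-\theta_k(z^0-g(x^0))$.
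2. $(x^k-u)^\top F(u)\le\theta_k\bigl(C(u)+7k\bar\tau m\mu_0\bigr)$ *for all $u\in\Omega$.*
3. $\alpha\|x^k-x^*\|^2\le\theta_k\bigl(R+7k\bar\tau m\mu_0\bigr)$.
4. *If $F=\nabla f$, then* $f(x^k)-f(x^*)\le\theta_k\bigl(C(x^*)+7k\bar\tau m\mu_0\bigr)$.

*Proof* Put $W_k=\pi_k-7(\rho_k-1)$, so that $W_0=0$. By Lemma 3.3, a damped step increases $W$ by at least $21\rho_k\ge21$. A full step decreases $W$ by at most $7$.

Among the first $k$ steps, let $k_d$ be the number of damped steps. Let $k_0$ and $k_1$ be the numbers of full steps taken with $\rho=1$ and with $\rho>1$, respectively. A step with $\rho>1$ immediately follows a damped step, so $k_1\le k_d$. By Lemma 3.2(iii),

$$
\frac R{\bar\tau m\mu_0}\ge\pi_k\ge W_k\ge21k_d-7k_1-7k_0\ge7k-14k_0. \tag{14}
$$

Hence $k_0\ge k/2-R/(14\bar\tau m\mu_0)$. Since $\theta_k\le(1-\bar\tau)^{k_0}$, this proves (13).

Inequality (14) also gives $\pi_k\ge-7k$, that is, $-\psi_k^*\le7k\bar\tau m\mu_0\theta_k$. Assertions 1 and 3 now follow from Lemma 3.2(i) and (iii). Assertion 2 follows from Lemma 3.2(ii) with $e(x)=(x-u)^\top F(u)$. Assertion 4 follows with $u=x^*$ and $e(x)=f(x)-f(x^*)$. ∎

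**Remark 2** Since $1+s\le4\exp(s/4)$ for $s\ge0$, we have $\theta_k(1+k\bar\tau)\le\varepsilon$ as soon as

$$
k\ge\frac4{\bar\tau}\Bigl(\frac R{14m\mu_0}+\ln\frac4\varepsilon\Bigr). \tag{15}
$$

Furthermore, $R\le2m\mu_0$ whenever
$$m\ell\ge\|\lambda^*\|_1,\qquad m\ell\zeta\ge C(x^*)-(\lambda^*)^\top g(x^0).$$
The right-hand sides do not depend on $\zeta$, so both conditions hold if first $\ell$ and then $\zeta$ are chosen large. Overestimates enter the iteration count only through a logarithm. For quadratic constraints this gives the bound $O(m^{1/3}\log(1/\varepsilon))$. Strict complementarity, linear independence and uniqueness of the solution are not used.

## 4 The lower bound and the optimality of the algorithm

For $0<\varepsilon<1/4$, let $\mathcal P(m,n,\varepsilon)$ be the class of problems (1) with

$$
F(x)=\alpha x-u_1,\qquad\alpha=\varepsilon/m,\qquad g_i(x)=1-x^\top P_ix,\qquad0\preceq P_i\preceq3I .
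$$

Here $u_1$ is the first coordinate vector and the $P_i$ are symmetric. The solution is the projection of $u_1/\alpha$ onto $\Omega$. Assumption 2.1 holds with $Q_i=2P_i$ and $\chi=1$. A method knows $F$ and learns about the constraints as follows.

**Definition 4.1** A *linearization round of width $N$* has three stages.

1. The method chooses weights $w\in\mathbb R^m$, of arbitrary signs.
2. It adaptively submits up to $N$ pairs $(\phi,b)$, with $\phi:\mathbb R\to\mathbb R$ and $b\in\mathbb R^n$, and receives $\phi(Q(w))b$. This includes products with $Q(w)$ and exact solves with $sI+Q(w)$.
3. It submits up to $N$ points at once and receives $g$ and $\nabla g$ at these points.

The method has no other access to the $P_i$. All other computation is free.

On this class, the Newton matrices of [1] and of primal-dual interior-point methods consist of $\alpha I+Q(\lambda)$ bordered by $O(m)$ known rows and columns. Thus a Newton step, computed exactly or by GMRES, fits in one round of sufficient width. So does a step of sequential quadratic programming. A line search needs no further round, because evaluations at two points determine $g$ and $\nabla g$ along their line.

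**Theorem 4.1** *Let $m\ge125$, $0<\varepsilon<1/4$ and $n\ge(2N+1)k+1$, where*
$$
k\le\min\Bigl\{\frac m4,\ \frac{m^{1/3}}{11}\ln\frac1{4\varepsilon}\Bigr\}.
$$
*For every deterministic method using $k$ rounds of width $N$, there is a problem in $\mathcal P(m,n,\varepsilon)$ on which the output has distance greater than $\varepsilon$ from the solution.*

*Proof* Put $h=m^{-1/3}\le1/5$. While the method runs, we choose orthonormal vectors $u_1,\dots,u_{k+1}$. We build the forms $x^\top P_ix$, starting from zero, in the coordinates $\xi_t=u_t^\top x$. We also maintain sets $I_t$ of unused indices, with $I_1=\{1,\dots,m\}$.

*Construction.* Let $w$ be the weights chosen in round $t$, and let $j\in I_t$ minimize $|w_j|$. Add $(\xi_t-\xi_{t+1})^2$ to form $j$, and distinguish three cases.

* If $w_j=0$, put $b_t=0$.
* If all $w_i$, $i\in I_t$, are nonzero and have the same sign, put $b_t=w_j/\sum_{i\in I_t}w_i$.
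* Otherwise choose $j'\in I_t$ with $w_jw_{j'}<0$. Add $|w_j/w_{j'}|(\xi_t-\xi_{t+1})^2$ to form $j'$, and put $b_t=0$.

Next add
$$o_t:=b_t(\xi_t+\xi_{t+1})^2+2h^3\xi_t^2$$
to every form with index in $I_t$. Obtain $I_{t+1}$ by removing $j$, and $j'$ if it was used.

Since $k\le m/4$, every $I_t$ has at least $m/2$ elements. Hence $0\le b_t\le2h^3$. In all three cases,

$$
\text{the coefficient of }\xi_t\xi_{t+1}\text{ in }\sum_iw_i\,x^\top P_ix\text{ is zero.} \tag{16}
$$

After the points of stage 3 have been submitted, choose a unit vector $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to all vectors and points submitted so far. The bound on $n$ permits this.

After round $k$, add $V_{k+1}\xi_{k+1}^2$ to every form with index in $I_{k+1}$, where $V_{k+1}$ is either $h^2$ or $9h^2$. This defines two problems. In both,
$$0\preceq P_i\preceq(2+10h^3+9h^2)I\preceq3I .$$

*Consistency of the answers.* The final matrices $P_i$ are tridiagonal in $u_1,\dots,u_{k+1}$ and vanish on the orthogonal complement of these vectors. Everything submitted in round $t$ is orthogonal to
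$$Z_t=\operatorname{span}\{u_{t+1},\dots,u_{k+1}\}.$$
By (16), $Z_t^\perp$ is invariant under the matrix $Q(w)$ of that round. The restriction of $Q(w)$ to $Z_t^\perp$ depends only on $u_1,\dots,u_t$ and on coefficients already fixed. Thus stage 2 can be answered before $u_{t+1}$ is chosen.

For a point $y$ of stage 3, the vector $P_iy$ involves only the first $t$ columns of the tridiagonal matrix. These are determined once $u_{t+1}$ is chosen. All answers are therefore correct for both final problems, and the method has the same output on both.

*Distance between the solutions.* Define $G_{k+1}=V_{k+1}\xi_{k+1}^2$ and
$$G_t=o_t+\max\{(\xi_t-\xi_{t+1})^2,\ G_{t+1}\}\qquad(t\le k).$$
Each form $j'$ is dominated by the corresponding form $j$. Hence $\max_ix^\top P_ix=G_1$ and $\Omega=\{x\mid G_1\le1\}$.

By homogeneity, the minimum of $G_t$ for fixed $\xi_t$ equals $V_t\xi_t^2$, where $V_t=T_t(V_{t+1})$ and
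$$
T_t(V)=2h^3+\min_{a\in\mathbb R}\Bigl[b_t(1+a)^2+\max\{(1-a)^2,\ Va^2\}\Bigr].
$$
Let $V=s^2$ with $h\le s\le3h$. Then
$$b_t(2+s)/s\le4h^2+2h^3\le h.$$
At $a=1/(1+s)$, the convex function in brackets has left derivative $2(b_t(2+s)-s)/(1+s)<0$ and a positive right derivative. This point is therefore its minimizer, and

$$
T_t(V)=2h^3+\frac{b_t(2+s)^2+s^2}{(1+s)^2},\qquad
T_t'(V)=\frac{1-b_t(2+s)/s}{(1+s)^3}\ge\frac{1-h}{(1+3h)^3}\ge\exp(-11h). \tag{17}
$$

For $h\le1/5$ we have $(1+h)^{-2}\ge1-2h$ and $(1+3h)^{-2}\le1-3h$. Consequently
$$T_t(h^2)\ge h^2,\qquad T_t(9h^2)\le10h^3+9h^2(1-3h)\le9h^2 .$$
So each $T_t$ maps $[h^2,9h^2]$ into itself. By (17), the values of $V_1$ for the two problems differ by at least $8h^2\exp(-11hk)$.

The maximum of $\xi_1$ over $\Omega$ is $V_1^{-1/2}$. The two maxima therefore differ by at least

$$
\frac{8h^2\exp(-11hk)}{2(3h)^3}\ge\frac23\exp(-11hk)\ge\frac83\varepsilon. \tag{18}
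$$

Each maximum is attained in the span of $u_1,\dots,u_{k+1}$. In this span, any constraint with index in $I_{k+1}$ implies $\|x\|^2\le1/(2h^3)=m/2$. Since $x^*$ minimizes $\frac\alpha2\|x\|^2-u_1^\top x$ over $\Omega$,
$$V_1^{-1/2}-\varepsilon/4\le u_1^\top x^*\le V_1^{-1/2}.$$
By (18), the two solutions are at distance at least $8\varepsilon/3-\varepsilon/4>2\varepsilon$. The common output cannot be within $\varepsilon$ of both. ∎

**Theorem 4.2** *For every $n$, Algorithm 3.1 finds a point within distance $\varepsilon$ of the solution of any problem in $\mathcal P(m,n,\varepsilon)$ in $O(m^{1/3}\ln(m/\varepsilon))$ rounds of width $m+1$.*

*Consequently, let $m\ge125$, $N\ge m+1$, $n\ge(2N+1)m$ and $\exp(-m^{2/3})\le\varepsilon\le1/m$. Then the optimal worst-case number of rounds of width $N$ for deterministic methods is*
$$\Theta\bigl(m^{1/3}\ln(1/\varepsilon)\bigr),$$
*with absolute constants.*

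*Proof* Multiplying the first equation of (2) by $x^*$ and using complementarity gives
$$2\|\lambda^*\|_1=u_1^\top x^*-\alpha\|x^*\|^2 .$$
Hence $\|x^*\|\le1/\alpha$ and $\|\lambda^*\|_1\le1/(8\alpha)$. Choose $x^0=0$, $E=I$, $\ell=1/\alpha$ and $\zeta=1/\alpha^2$. Then $\mu_0=\alpha^{-3}$ and
$$R\le\frac{1+6m/\alpha}{2\alpha^2}+\frac1\alpha+\frac1{8\alpha^3}\le5m\mu_0 .$$
By Theorem 3.1(3) and (15), $O(m^{1/3}\ln(m/\varepsilon))$ iterations suffice.

Iteration $k$ takes two rounds, both with $w=\lambda^k$. The first computes $v^k$ by one solve with $B_k$ and evaluates the constraints at $y^k$ and $v^k$. The second performs the $m+1$ solves of Lemma 2.1(ii) and evaluates the constraints at $\hat x^k$. Since $\nabla g_i(x)=-Q_ix$, these evaluations supply all products needed in Steps 3 and 4.

The final assertion follows by combining this bound with Theorem 4.1. ∎

## 5 Applications

We give two consequences of Theorem 3.1. No numerical experiments are reported, and the constants have not been optimized.

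**Example 5.1** (Affine mappings with quadratic constraints) Let $F$ be affine and $g$ quadratic, and let Assumption 2.1 hold. This includes solvable, strictly feasible convex quadratically constrained quadratic programs.

An iteration factorizes $K$ and $B_{k+1}$. With dense data it uses $O(n^3+mn^2+m^2n)$ arithmetic operations, in addition to the $m$-dimensional problem of Lemma 2.1(ii). In that problem, the complementarity targets need only be met within a factor of two.

For $n\ge m$, the displayed cost has the same order as one dense interior-point iteration. With the start of Remark 2, it is incurred $O(m^{1/3}\log(1/\varepsilon))$ times instead of $O(m^{1/2}\log(1/\varepsilon))$ times.

**Example 5.2** (Worst-group least squares) Consider
$$s^*=\min_p\max_{1\le i\le m}\|A_ip-b_i\|^2,\qquad\sum_iA_i^\top A_i\succ0 .$$
Let $p^0$ minimize $\sum_i\|A_ip-b_i\|^2$. If the minimum is zero, $p^0$ is optimal. Otherwise scale the data so that the minimum equals $m$. Then $1\le s^*\le m$.

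Take $x=(p,s)$, $F(x)=(0,1)$ and $g_i(x)=s-\|A_ip-b_i\|^2$. Start with
$$x^0=(p^0,m),\qquad E=\operatorname{diag}(0,1),\qquad\ell=1,\qquad\zeta=m .$$
Here $\|\lambda^*\|_1=1$ and $g(x^0)\ge0$. The normal equations give $\sum_i\|A_i(p^*-p^0)\|^2\le ms^*\le m^2$. Thus $C(x^*)\le\frac32m^2+m$ and $R\le4m\mu_0$. Assertions 1 and 4 of Theorem 3.1 yield
$$\max_i\|A_ip^k-b_i\|^2\le s^*+\theta_km^2(4+7k\bar\tau).$$

A $(1+\varepsilon)$-optimal point is therefore found in $O(m^{1/3}\log(m/\varepsilon))$ iterations, independently of the dimension and conditioning of the data. Each iteration factorizes one matrix $\sum_i\lambda_iA_i^\top A_i$. Compared with the bound $\widetilde O(m^{1/3}\varepsilon^{-2/3})$ of [9], the number of matrices depends logarithmically rather than polynomially on $1/\varepsilon$. The price is $O(m)$ right-hand sides and one $m$-dimensional subproblem per matrix.

## 6 Conclusions

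A solvable monotone VI with $m$ convex quadratic constraints and a Slater point can be reduced, from a large enough start, to $O(m^{1/3}\log(1/\varepsilon))$ inexact subproblems with linear constraints. In the model and parameter range of Theorem 4.2, no deterministic method improves this order. In that setting, the worst-case number of linearizations necessarily grows with $m$, and its exponent is $1/3$ rather than the interior-point exponent $1/2$.

Our lower bound does not cover randomized methods, and we have not determined the optimal dependence on $\chi$.
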